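# Locating center hyperplanes in normed spaces: lower bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the time needed to find a hyperplane $H\subset R^n$ which minimizes

$$g(H)=\max_{m=1,\dots,M} w_m\, d(Ex_m,H),$$

where the dimension $n$ and the norm defining $d$ are fixed. For $n\ge 3$ and every norm, $O(M^{\lceil n/2\rceil})$ operations and distance evaluations suffice. For block norms the time is linear.

Assuming the Strong Exponential Time Hypothesis (SETH), we prove lower bounds for the Euclidean norm and for every other semialgebraic norm with rational coefficients that is not a block norm. The exponent of $M$ is at least $\lfloor (n+2)/3\rfloor$ for $n\ge4$. With equal weights it is at least $\lfloor (n+1)/3\rfloor$ for $n\ge5$. In $R^4$ this determines the exponent of the weighted problem: it is 1 for block norms and 2 for all these other norms. For each $n\ge3$ we also construct an artificial norm, with distances computable in polynomial time, for which the exponent $\lceil n/2\rceil$ is optimal under SETH even with equal weights.

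## 1 Introduction

Hyperplane location asks for a hyperplane close to given existing facilities $Ex_1,\dots,Ex_M\in R^n$ with weights $w_m>0$. Its center version is orthogonal minimax regression. With equal weights it asks for the width of a point set. Deciding whether its optimum is at most 1 amounts to finding a hyperplane that meets $M$ balls of given radii.

Schöbel [Sch96] showed that the structure of optimal lines in the plane does not depend on the norm. In particular, some center line is at maximum distance from three facilities. This extends to hyperplanes [MS01] and gives an enumeration algorithm for every norm. For block norms, whose unit balls are polytopes, enumeration can be replaced by linear programming. We ask whether it can be avoided for any other norm.

Let $\gamma$ be a norm on $R^n$, with distance $d(x,y)=\gamma(y-x)$ and dual norm $\gamma^\circ(u)=\max\{\langle u,t\rangle:\gamma(t)\le1\}$. We consider the

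**Center-Problem:**

$$g^*:=\min_H g(H),\qquad g(H):=\max_m w_m\, d(Ex_m,H),\qquad d(Ex_m,H):=\min_{P\in H}d(Ex_m,P).$$

Our lower bounds assume SETH [IP01] in its randomized form: for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm decides satisfiability of $k$-CNF formulas with $N$ variables in time $O(2^{(1-\varepsilon)N})$. Throughout, $\|\cdot\|$ is the maximum norm.

Section 2 collects the known results and introduces curved norms. The lower bounds are Theorems 1 to 4 in Section 3. Section 4 compares them with the algorithms and lists what remains open.

## 2 Results for some special distances

We are concerned with the following statements about a norm.

**Low($e$):** There is a constant $C$ such that, for every $\varepsilon>0$, no bounded-error algorithm computes $g^*$ up to a factor $1+M^{-C}$ in time $O(M^{e-\varepsilon})$, even if all input numbers are rationals of at most $C\log M$ bits.

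**EqLow($e$):** The same holds when all weights are 1.

Given an optimal hyperplane, $g^*$ can be approximated in one more pass over the facilities. So these statements also apply to finding a center hyperplane.

The known upper bound rests on the next lemma.

**Lemma 1** *For $H=\{x:\langle u,x\rangle=b\}$ we have $d(x,H)=|\langle u,x\rangle-b|/\gamma^\circ(u)$. For $n\ge3$ the Center-Problem can be solved with $O(M^{\lceil n/2\rceil})$ arithmetic operations and evaluations of $\gamma^\circ$.*

Proof: The distance from $x$ to $H$ in direction $t$ is $|\langle u,x\rangle-b|/|\langle u,t\rangle|$. Minimizing over $\gamma(t)=1$, as in [Sch96, Lemma 7], gives the formula.

If the facilities lie in a hyperplane, then $g^*=0$. Otherwise $1/g^*$ is the maximum of the convex function $\gamma^\circ(u)$ over the polytope

$$\{(u,b)\in R^{n+1}: w_m|\langle u,Ex_m\rangle-b|\le1\text{ for all }m\}.$$

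The maximum is attained at a vertex, and all vertices can be listed in time $O(M^{\lfloor(n+1)/2\rfloor})$ [Cha93]. q.e.d.

### 2.1 Block norm distances

Each vertex $t$ of the unit ball gives one linear program in $n+1$ variables, namely maximizing $\langle u,t\rangle$ over the polytope above. The total time is $O(M)$ [Meg84].

### 2.2 Euclidean distances

For this distance the reduction in Lemma 1 is due to [HIIR89]. With equal weights in $R^3$, expected time $O(M^{3/2+\varepsilon})$ suffices [AS96].

When $n$ is part of the input, computing the width is NP-hard [GK93], and norm maximization over polytopes is W[1]-hard in the dimension [KKW15]. For the related task of testing whether a convex hull is simplicial, there are bounds in a restricted decision tree model [Eri99]. We know of no earlier lower bound that matches Lemma 1 in a fixed dimension $n\ge3$.

The 3SUM hypothesis, formerly the usual source of quadratic geometric lower bounds, has been refuted [AV26]. Replacements based on arithmetic progressions are studied in [Fis26] and [FGC26].

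### 2.3 Curved norms

**Definition 1** *A norm $\gamma$ is* curved *if*

1. *$\gamma^\circ$ is three times continuously differentiable on some open set, and its Hessian is not identically zero there, and*
2. *$\gamma^\circ$ can be evaluated at rational points to $j$ binary digits in time polynomial in $j$ and the input length.*

We call a norm *semialgebraic* if its unit ball is defined by finitely many polynomial inequalities with rational coefficients, combined by Boolean operations. All $l_p$ norms with rational $p$ are examples.

**Lemma 2** *Every semialgebraic norm is a block norm or is curved.*

Proof: By quantifier elimination, $\gamma^\circ(u)\le r$ is a fixed quantifier-free condition on $(u,r)$. Binary search therefore gives property 2.

By cell decomposition [BCR98], $\gamma^\circ$ is smooth on each of finitely many connected open sets whose union is dense. Suppose its Hessian vanishes on all of them. Then $\gamma^\circ$ is affine on each, and by convexity and continuity it is the maximum of these finitely many affine functions. So $\gamma$ is a block norm. q.e.d.

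Several ideas used below have earlier sources. Chinese remaindering appears in the SETH reductions of [Wil18] and [Che18]. Lemma 4 is a variant of the deformed products with large planar shadows in [AZ99]. That a single concave square can cause hardness goes back to [PV91]. For $e=2$, Lemma 3 concerns patterns of the type studied in [Fis26] and [FGC26], and we claim no novelty for that case. The main new step is Lemma 5, which checks arbitrarily many conditions on $e$ integers by linear inequalities in only $3e-1$ variables.

## 3 Locating a center hyperplane with curved norms

We first turn satisfiability into a problem about integer values of a polynomial. Then we express that problem by a convex piecewise linear function and a parabola. Finally we fit the parabola into the dual norm.

Fix an integer $e\ge2$. For $x\in R^e$, let $x(\cdot)$ be the polynomial of degree less than $e$ with $x(i)=x_i$ for $i=1,\dots,e$. Constants in $O(\cdot)$ may depend on $e$, $n$ and the norm. The integer $L$ is always assumed to be sufficiently large.

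**Definition 2** *A* test system with range $L$ *is a finite list of tests $(\tau,S)$. Here $\tau\in\frac12 Z$, $|\tau|\le L$, and $S$ is a set of integers of absolute value at most $L^{e+1}$. The* size *of the system is $L+\sum|S|$. The system is*

- solvable *if some $x\in\{0,\dots,L\}^e$ satisfies $x(\tau)\in Z\setminus S$ for every test;*
- blocked *if every $x\in Z^e$ with $\|x\|\le20L$ satisfies $x(\tau)\in S$ for some test.*

**Lemma 3** *Fix $k$ and $\theta>0$. A $k$-CNF formula with $N$ variables can be transformed into a test system with range $L=O(2^{N/e})$ and size $O(L^{1+\theta})$, in time $L^{1+\theta}\,\mathrm{poly}(N)$. The system is solvable if the formula is satisfiable, and blocked otherwise. The constants here may depend on $k$ and $\theta$.*

Proof: Fix an integer $q\ge\max\{k,ke/\theta\}$. Divide the variables into blocks $(i,j)$, $i\le e$, $j\le q$, each with at most $\beta=\lceil N/(eq)\rceil$ variables. By Bertrand's postulate there are distinct primes $p_{ij}$ between $2^\beta$ and $2^{\beta+eq}$. For large $N$ they exceed $e$. Put $L=2^{q(\beta+eq)}$.

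A residue modulo $p_{ij}$ encodes an assignment of block $(i,j)$ by its lowest binary digits. So every $x\in Z^e$ encodes a full assignment through the residues $x_i\bmod p_{ij}$. By the Chinese remainder theorem, every assignment is encoded by some $x\in\{0,\dots,L\}^e$.

For each set $J$ of at most $k$ blocks, choose an integer $0\le\tau_J\le L^{k/q}$ with

$$\tau_J\equiv i \pmod{p_{ij}}\qquad\text{for all }(i,j)\in J.$$

Let $x\in Z^e$. The polynomial $x(\cdot)$ is integral at $e$ consecutive integers, and hence at all integers. Moreover $(e-1)!\,x(\cdot)$ has integer coefficients. Since $p_{ij}>e$, it follows that

$$x(\tau_J)\equiv x_i\pmod{p_{ij}}\qquad\text{for all }(i,j)\in J.$$

Thus the single number $x(\tau_J)$ determines the assignment of all blocks in $J$.

For $\|x\|\le20L$ we have $|x(\tau_J)|=O(L^{1+(e-1)k/q})=O(L^{1+\theta})$. Let $S_J$ consist of the integers in this range whose residues falsify a clause having all its variables in the blocks of $J$. The tests $(\tau_J,S_J)$ are constant in number, and every clause belongs to some $J$. q.e.d.

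Now put $D=L^{2e+3}$ and define the linear forms

$$\pi(x)=\sum_{i=1}^e D^{1-i}x_i,\qquad r_i(x)=\sum_{l>i}D^{i-l}x_l .$$

Expanding the square gives

$$\pi(x)^2=\sum_{i=1}^e D^{2-2i}\,(x_i^2+2x_ir_i).\tag{1}$$

Each term in (1) can be matched at integers by a maximum of $O(L)$ affine functions. Let

$$\varphi_i(x)=\max\Big\{j^2+2jr_i+\big(2j+\tfrac34\sigma\big)(x_i-j)\ :\ j\in Z,\ |j|\le20L,\ \sigma=\pm1\Big\}.$$

**Lemma 4** *If $\|x\|\le15L$, then*

$$\varphi_i(x)\ge x_i^2+2x_ir_i+\tfrac18\,\mathrm{dist}(x_i,Z),$$

*with equality if $x_i\in Z$.*

Proof: We have $|r_i|\le30L/D\le\frac1{16}$. Put $\xi=x_i-j$. The affine function belonging to $(j,\sigma)$, minus $x_i^2+2x_ir_i$, equals

$$\tfrac34\sigma\xi-\xi^2-2r_i\xi .$$

Choose $j$ nearest to $x_i$ and $\sigma\xi=|\xi|$. The expression is then at least $|\xi|(\frac34-\frac12-\frac18)=|\xi|/8$. If $x_i$ is an integer, every $\xi$ is an integer, and the expression is at most $\frac78|\xi|-\xi^2\le0$. q.e.d.

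Next we introduce an unknown polynomial $Y$ of degree at most $2e-2$, which is to imitate $x(\cdot)^2$. Although $Y$ has only $2e-1$ coefficients, it provides a linear substitute for $(x(\tau)-c)^2$ for all $\tau$ and $c$ at once.

Let $\zeta=L^{-2e}$ and $K=2^{e-1}(e-1)!$. Call $\frac12,\frac32,\dots,e-\frac12$ the *half nodes*. By Lagrange interpolation there is a constant $C_1$ with the following property. If $x\in Z^e$, $\|x\|\le20L$ and $\tau$ is a half node, then $x(\tau)\in K^{-1}Z$ and $|x(\tau)|\le C_1L$.

To a test system we attach these inequalities in $(x,Y)$:

- **(I)** $Y(i)\ge\varphi_i(x)$ for $i=1,\dots,e$.
- **(II)** $Y(\tau)\ge2c\,x(\tau)-c^2-\zeta$ for every half node $\tau$ and every $c\in K^{-1}Z$ with $|c|\le C_1L$.
- **(III)** $Y(\tau)\ge2c\,x(\tau)-c^2+\frac12$ for every test $(\tau,S)$ and every $c\in S$.

After (I) is written out, every inequality says that some $Y(\tau)$ is at least an affine function of $x$. Their number is proportional to the size of the test system. Finally put

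$$T(Y)=\sum_{i=1}^eD^{2-2i}\,Y(i).$$

**Lemma 5**

1. *If the test system is solvable, then (I)–(III) have a solution with $x\in\{0,\dots,L\}^e$ and $T(Y)=\pi(x)^2$, in which all coefficients of $Y$ are $O(L^2)$.*
2. *If the test system is blocked, then every solution with $\|x\|\le15L$ satisfies $T(Y)\ge\pi(x)^2+D^{-2e}$.*

Proof: Write $E=Y-x(\cdot)^2$, a polynomial of degree at most $2e-2$. Then (II) and (III) say that $E(\tau)+(x(\tau)-c)^2$ is at least $-\zeta$ and at least $\frac12$, respectively.

*Part 1.* Let $x$ solve the test system. Choose $E$ of degree less than $e$ with $E(i)=2x_ir_i$ for $i=1,\dots,e$. By Lemma 4, (I) holds with equality, and (1) gives $T(Y)=\pi(x)^2$.

Since $E(i)=O(L^2/D)$, we have

$$|E(\tau)|=O\big((1+|\tau|)^{e-1}L^{-2e-1}\big).$$

This is at most $\zeta$ at the half nodes, which gives (II). It is at most $\frac12$ for $|\tau|\le L$. As $|x(\tau)-c|\ge1$ for every test and every $c\in S$, (III) follows.

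*Part 2.* Suppose a solution has $\|x\|\le15L$ and $T(Y)<\pi(x)^2+D^{-2e}$. Let $\hat x$ be a nearest integer vector to $x$, and put $\Delta_i=Y(i)-x_i^2-2x_ir_i$. By (I), Lemma 4 and (1),

$$\Delta_i\ge\tfrac18|x_i-\hat x_i|\ge0,\qquad\sum_i D^{2-2i}\Delta_i<D^{-2e}.$$

Hence $\Delta_i\le D^{-2}$ and $\|x-\hat x\|\le8D^{-2}$. Consequently

$$E(i)=\Delta_i+2x_ir_i=O(\zeta)\qquad\text{for }i=1,\dots,e.$$

At a half node $\tau$, apply (II) with $c=\hat x(\tau)$. This gives $E(\tau)\ge-\zeta-O(D^{-4})\ge-2\zeta$.

The difference of order $2e-1$ of $E$ vanishes:

$$\sum_{l=0}^{2e-1}(-1)^l\binom{2e-1}{l}E\Big(\frac{l+1}2\Big)=0 .$$

The terms with even $l$ belong to the half nodes, and those with odd $l$ to the nodes $1,\dots,e$. So a fixed positive combination of the values at the half nodes is $O(\zeta)$. Each of these values is at least $-2\zeta$, and therefore each is $O(\zeta)$. Interpolation at $2e-1$ of the nodes now yields

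$$|E(\tau)|=O(\zeta L^{2e-2})=O(L^{-2})\qquad\text{for }|\tau|\le L.$$

The system is blocked, so $c:=\hat x(\tau)\in S$ for some test. For this test $|x(\tau)-c|=O(L^{e-1}D^{-2})$. Thus $E(\tau)+(x(\tau)-c)^2=O(L^{-2})$, which contradicts (III). q.e.d.

**Definition 3** *A* parabola instance *on $R^r$ with tolerance $\rho$ is a maximum $G$ of finitely many affine functions. These are called its pieces, and their coefficients are rationals of absolute value at most $1/\rho$. The instance is*

- positive *if $G(y)\le y_1^2$ for some $y$ with $\|y\|\le1$;*
- negative *if $G(y)\ge y_1^2+\rho$ for all $y$ with $\|y\|\le7$.*

*A* split instance *is defined in the same way, with $G=G'+G''$ a sum of two such maxima.*

**Lemma 6** *A test system with range $L$ can be transformed in near-linear time into a parabola instance on $R^{3e-2}$ with tolerance $\rho=L^{-O(1)}$. The instance is positive if the system is solvable, and negative if it is blocked. Its number of pieces is at least $L$ and proportional to the size of the system, and its coefficients have $O(\log L)$ bits.*

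*If $e=2$ and all tests have $\tau\in\{\frac12,1,\frac32,2\}$, the same is possible with a split instance on $R^3$.*

Proof: Let $\psi_\tau(x)$ be the maximum of the right-hand sides of all inequalities for $Y(\tau)$. Let $\Theta=\sum_iD^{2-2i}$. Every $Y$ can be written uniquely as $Y=Y_0+s$ with $T(Y_0)=0$ and $s$ constant, and then $T(Y)=\Theta s$. For given $(x,Y_0)$, the least value of $T(Y)$ permitted by (I)–(III) is therefore

$$\tilde G(x,Y_0)=\Theta\max_\tau\big(\psi_\tau(x)-Y_0(\tau)\big).$$

On the space of pairs $(x,Y_0)$ we use the $3e-2$ linear coordinates

$$y=\Big(\frac{\pi(x)}{2L},\frac{x_2}{2L},\dots,\frac{x_e}{2L},\frac{Y_0(2)}{L^3},\dots,\frac{Y_0(2e-1)}{L^3}\Big),$$

and we put $G=\tilde G/(4L^2)$.

The solution in Lemma 5(1) has $\|y\|\le1$ and $G(y)\le y_1^2$. On the other hand, $\|y\|\le7$ implies $\|x\|\le15L$. So for a blocked system Lemma 5(2) gives $G(y)\ge y_1^2+D^{-2e}/(4L^2)$. A sufficiently large power of $1/L$ serves as $\rho$.

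For the last claim, let $e=2$. A quadratic polynomial $Y$ satisfies

$$3Y(1)-Y(\tfrac12)=3Y(\tfrac32)-Y(2)=:z,$$

and $Y(1),Y(2),z$ are free coordinates for $Y$. The inequalities become

$$Y(1)\ge\max\{\psi_1,\ (\psi_{1/2}+z)/3\},\qquad Y(2)\ge\max\{\psi_2,\ 3\psi_{3/2}-z\}.$$

So the least permitted value of $T(Y)=Y(1)+D^{-2}Y(2)$ is a sum of two maxima of affine functions of $(x,z)$. Scale as before, with $z/L^3$ as the third coordinate. q.e.d.

The next lemma produces the existing facilities. It holds for every norm.

**Lemma 7** *Let $u_0,v_1,\dots,v_{n-1}$ be a rational basis of $R^n$, and let $\lambda=\gamma^\circ(u_0)$. Assume $\sum_j\gamma^\circ(v_j)\le\lambda/100$, and let a rational $\kappa\in[\lambda/4,\lambda/3]$ be given. Write $u(y)=u_0+\sum_{j<n}y_jv_j$. Let $F$ be of one of the following two kinds.*

- *(a) $F$ is a maximum of rational affine functions on $R^n$, each with a nonzero coefficient of $y_n$.*
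- *(b) $F=\frac12(F'+F'')$, where $F'$ and $F''$ are maxima of rational affine functions on $R^{n-1}$.*

*Assume that all pieces are at least $2\lambda/3$ for $\|y\|\le1$. Put $\mu_r=\min_{\|y\|\le r}F(y)/\gamma^\circ(u(y))$. Then one can write down one facility per piece, and $2n-2$ further facilities, such that*

$$\min\{\mu_7,\tfrac32\}\le g^*\le\mu_1 .$$

*In case (b) all weights are 1.*

Proof: Use the linear coordinates $u=y_0u_0+\sum_{j<n}y_jv_j$. Turn each piece into a linear form by multiplying its constant term by $y_0$.

*Case (a).* Put $b=y_n$. A linear form $\langle a,u\rangle-\beta b$ with $\beta\ne0$ corresponds to the facility $a/\beta$ with weight $|\beta|$. Take the facilities corresponding to the pieces and to the forms $\kappa(y_j\pm y_n)$, $j<n$. Let $\Lambda$ be the largest absolute value of all these forms. By Lemma 1, the hyperplane given by $(u,b)$ has objective value $\Lambda/\gamma^\circ(u)$.

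*Case (b).* A linear form in $u$ corresponds to a point of $R^n$. Take the pieces of $F'$, the negatives of the pieces of $F''$, and the forms $\pm\kappa y_j$, $j<n$. Let $\Lambda$ be half the difference between the largest and the smallest of these forms. The best hyperplane with normal $u$ has objective value $\Lambda/\gamma^\circ(u)$.

In both cases the following hold, where $y$ does not include $y_0$:

- $\Lambda\ge\kappa\|y\|$ always.
- $\Lambda\ge F(y)$ if $y_0=1$.
- $\Lambda=F(y)$ if $y_0=1$ and $\|y\|\le1$. Indeed, the additional forms then have absolute value at most $2\kappa\le2\lambda/3$.

The last property gives $g^*\le\mu_1$. Conversely, suppose $\Lambda\le\frac32\gamma^\circ(u)$ with $u\neq0$. Then

$$\tfrac\lambda4\|y\|\le\tfrac32\lambda\big(|y_0|+\|y\|/100\big),$$

so $\|y\|\le7|y_0|$. In particular $y_0\ne0$, and we may scale to $y_0=1$. Now $\Lambda/\gamma^\circ(u)\ge\mu_7$. q.e.d.

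**Lemma 8** *Let $\gamma$ be a curved norm on $R^n$, and let $\rho$ be sufficiently small. A parabola instance on $R^r$, $r\le n$, with tolerance $\rho$ and coefficients of $O(\log(1/\rho))$ bits, can be transformed into a Center-Problem such that*

$$g^*\le1+O(\rho^6)\ \text{ if it is positive},\qquad g^*\ge1+\Omega(\rho^5)\ \text{ if it is negative}.$$

*There is one facility per piece, plus $O(1)$ more. The numbers have $O(\log(1/\rho))$ bits, and the time is $\mathrm{polylog}(1/\rho)$ per facility. For a split instance with $r\le n-1$ the same holds with all weights 1.*

Proof: By Definition 1 there are rational $u_0\neq0$ and $v$ such that $s\mapsto\gamma^\circ(u_0+sv)$ is $C^3$ near $0$ and has positive second derivative at $0$. The vector $v$ is not parallel to $u_0$, because $\gamma^\circ$ is linear along rays. Extend $u_0,v$ to a rational basis by $v_2',\dots,v_{n-1}'$. Put

$$\delta=\rho^2,\qquad v_1=\delta v,\qquad v_j=\delta^3v_j'\quad(j\ge2).$$

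Approximate $\gamma^\circ(u_0+\delta sv)$ at $s=-1,0,1$ by rationals with error at most $\delta^3$. Let $Q(s)=Q_0+Q_1s+Q_2s^2$ interpolate these three values. Taylor's theorem and the Lipschitz continuity of $\gamma^\circ$ give

$$\gamma^\circ(u(y))=Q(y_1)+O(\delta^3)\qquad\text{for }\|y\|\le7,$$

where $Q_0=\lambda+O(\delta^3)$, $Q_1=O(\delta)$, and $Q_2$ is positive and of order $\delta^2$.

Add unused coordinates so that $r=n$, or $r=n-1$ for a split instance. In the first case, add $\rho^2y_n$ to each piece in which $y_n$ does not occur. This changes $G$ by at most $7\rho^2$ for $\|y\|\le7$. Apply Lemma 7(a) to

$$F=Q_0+Q_1y_1+Q_2G .$$

For a split instance, apply Lemma 7(b) to $F'=Q_0+Q_1y_1+2Q_2G'$ and the analogous $F''$. This gives the same formula for $F$.

The pieces are $\lambda+O(\delta)+O(\delta^2/\rho)$ for $\|y\|\le1$, so Lemma 7 applies. Moreover,

$$F(y)-\gamma^\circ(u(y))=Q_2\,\big(G(y)-y_1^2\big)+O(\rho^6)\qquad\text{for }\|y\|\le7.$$

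Since $Q_2$ is of order $\rho^4$, a positive instance has $\mu_1\le1+O(\rho^6)$, and a negative one has $\mu_7\ge1+\Omega(\rho^5)$. q.e.d.

**Theorem 1** *Assume SETH, and let $\gamma$ be a curved norm on $R^n$. Then* Low($\lfloor(n+2)/3\rfloor$) *holds for $n\ge4$, and* EqLow($\lfloor(n+1)/3\rfloor$) *holds for $n\ge5$.*

Proof: Let $e\ge2$ be the stated exponent. In the first case $3e-2\le n$. In the second case $3e-2\le n-1$, and we regard a parabola instance as a split instance with $G''=0$.

Suppose an algorithm needs time $O(M^{e-\varepsilon})$, where we may assume $\varepsilon\le\frac12$. Given a $k$-CNF formula, apply Lemma 3 with $\theta=\varepsilon/(2e)$, followed by Lemmas 6 and 8. This gives a Center-Problem with $L\le M=O(L^{1+\theta})$.

Its numbers have $O(\log L)$ bits. Approximating $g^*$ within a factor $1+\rho^6$, where $\rho=L^{-O(1)}$, decides satisfiability. The constants in these two bounds do not depend on $k$ or $\theta$, so one constant $C$ serves for all $k$ and $\varepsilon$.

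The total time is

$$L^{(1+\theta)(e-\varepsilon)}\,\mathrm{poly}(N)\le2^{(1-\varepsilon/(2e))N}\,\mathrm{poly}(N)$$

for every $k$. This contradicts SETH. q.e.d.

**Theorem 2** *Let $\gamma$ be a semialgebraic norm on $R^4$. If $\gamma$ is a block norm, the weighted Center-Problem can be solved in time $O(M)$. Otherwise it can be solved in time $O(M^2)$ and, assuming SETH, not in time $O(M^{2-\varepsilon})$ for any $\varepsilon>0$.*

Proof: The upper bounds are Section 2.1 and Lemma 1. For a semialgebraic norm, two values of $\gamma^\circ$ can be compared with a constant number of arithmetic operations. The lower bound follows from Lemma 2 and Theorem 1. q.e.d.

Theorem 1 does not cover equal weights in $R^4$. For that case we have a reduction from the *four-term progression problem*: given $A_1,\dots,A_4\subset\{0,\dots,U\}$, decide whether some $a_l\in A_l$ form an arithmetic progression $a_1,a_2,a_3,a_4$.

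**Theorem 3** *Let $\gamma$ be a curved norm on $R^4$, and let $0<\varepsilon<1$. If the Center-Problem with equal weights can be solved in time $O(M^{2-\varepsilon})$, then the four-term progression problem can be solved in time $O(U^{2-\varepsilon})$.*

Proof: Take $e=2$, $L=2U$, and the four tests $(l/2,S_l)$, where

$$S_l=\{c\in Z:|c|\le40L\}\setminus\{2a:a\in A_l\}.$$

A progression gives the solution $x=(2a_2,2a_4)$.

Conversely, let $x\in Z^2$ with $\|x\|\le20L$ satisfy $x(l/2)\notin S_l$ for all $l$. Then $x_1$ and $x_2$ are even. So all four values $x(l/2)$ are integers of absolute value at most $40L$, and their halves form a progression with terms in $A_1,\dots,A_4$. Hence the system is blocked if there is no progression.

The last part of Lemma 6, followed by Lemma 8, gives $O(U)$ facilities of weight 1. q.e.d.

Finally we show that the exponent in Lemma 1 cannot be lowered in any dimension $n\ge 3$ if arbitrary norms are admitted.

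**Theorem 4** *For every $n\ge3$ there is a norm on $R^n$ with the following properties. Its dual norm can be evaluated exactly at rational points in polynomial time. Assuming SETH, for no $\varepsilon>0$ can one decide whether $g^*<1$, with all weights 1, in time $M^{\lceil n/2\rceil-\varepsilon}$ times a polynomial in the largest bit length of an input number.*

Proof: Let $e=\lceil n/2\rceil$, so that $2e-2\le n-1$. We consider CNF formulas $\Phi$ whose number $N$ of variables exceeds a suitable constant. Encode $\Phi$ in a standard way by the binary digits of an integer $\nu\ge2^N$. Put $L=2^{\lceil N/e\rceil}$, and write each assignment $a$ in binary as a vector $x^a\in\{0,\dots,L-1\}^e$.

*A function touching the parabola at every assignment.* For $z_1+\dots+z_{e-1}=0$ define

$$G'=\frac{e-1}{4L^2}\max_{i<e}\big(D^{2-2i}\varphi_i(x)-z_i\big),\qquad G''=\frac{D^{2-2e}\varphi_e(x)}{4L^2}.$$

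Use the $2e-2$ coordinates $y_1=\pi(x)/(2L)$, $x_i/(2L)$ for $i\ge2$, and $z_i/L^3$ for $i\le e-2$. Add unused coordinates to reach $R^{n-1}$.

A maximum is at least the average, so Lemma 4 and (1) give $G:=G'+G''\ge y_1^2$ for $\|y\|\le7$. For $x=x^a$, choose $z$ so that all terms of the maximum agree. This gives a point $y^a$ with $\|y^a\|\le1$ and $G(y^a)=(y_1^a)^2$.

The numbers $y_1^a$ are distinct multiples of $\omega=D^{1-e}/(2L)$, and $a$ can be read from the digits of $y_1^a$. Choose a constant $C_0$ such that $1/\omega$ and all coefficients of $G'$ and $G''$ are at most $L^{C_0}$ in absolute value. Put $\delta=\nu^{-C_0-8}$.

*The norm.* For every formula $\Phi$ and every satisfying assignment $a$, put

$$\sigma=1/\nu+\delta y_1^a,\qquad\eta_\sigma=\delta^4.$$

Let $\Gamma(h,s)$ be the supremum of all the values

$$|h(1-c^2)+2cs|\quad(|c|\le1)\qquad\text{and}\qquad|h(1-\sigma^2+\eta_\sigma)+2\sigma s|.$$

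This is a norm on $R^2$. It equals $2|s|$ for $|s|\ge|h|$, and

$$\Gamma(1,s)=1+s^2+\max\Big\{0,\ \sup_\sigma\big(\eta_\sigma-(s-\sigma)^2\big)\Big\}\qquad\text{for }|s|\le1.$$

Let $\gamma$ be the norm whose dual is $\gamma^\circ(u)=\max\{\Gamma(u_1,u_2),|u_3|,\dots,|u_n|\}$.

The windows $[1/\nu-8\delta,\,1/\nu+8\delta]$ of different formulas are disjoint. The term belonging to $\sigma$ is positive only within distance $\delta^2$ of $\sigma$. This interval lies in the window of its formula, and $\delta^2<\delta\omega/2$. To evaluate $\Gamma(1,s)$, we therefore determine $\nu$ from $s$, round $(s-1/\nu)/\delta$ to a multiple of $\omega$, and check at most one assignment. This takes polynomial time.

*The reduction.* Given $\Phi$, let $u_0=(1,1/\nu,0,\dots,0)$, and let $v_j$ be $\delta$ times the $(j+1)$-st unit vector. Apply Lemma 7(b) with $\kappa=3/10$ to

$$F'=1+\nu^{-2}+2\delta y_1/\nu+2\delta^2G'$$

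and the analogous $F''$. Write $s=1/\nu+\delta y_1$. For $\|y\|\le7$ we then have

$$\gamma^\circ(u(y))=\Gamma(1,s),\qquad F(y)=1+s^2+\delta^2\big(G(y)-y_1^2\big).$$

If $\Phi$ is unsatisfiable, then $\Gamma(1,s)=1+s^2$ throughout its window, so $g^*\ge1$. If $a$ satisfies $\Phi$, then at $y^a$ we have $F=1+s^2$ and $\Gamma(1,s)=1+s^2+\delta^4$, so $g^*<1$.

There are $M=O(2^{N/e})$ facilities, and their bit length is polynomial in the length of $\Phi$. An algorithm as in the statement would therefore contradict SETH. q.e.d.

## 4 Algorithms and Conclusions

Under SETH, the optimal exponent of $M$ for the weighted Center-Problem is as follows.

| Norm | Lower bound | Upper bound |
|---|---|---|
| block norm, any $n$ | $1$ | $1$ |
| curved norm, $n=4$ | $2$ | $2$ |
| curved norm, $n\ge5$ | $\lfloor(n+2)/3\rfloor$ | $\lceil n/2\rceil$ |
| norm of Theorem 4, $n\ge3$ | $\lceil n/2\rceil$ | $\lceil n/2\rceil$ |

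In particular, the convex hull method for the weighted Euclidean problem has the optimal exponent in $R^4$. One arbitrarily small curved piece of the dual norm, curved in a single direction, already forces this exponent.

Lemma 6 also applies to covering problems. Given a parabola instance on $R^n$, put $y'=(y_1,\rho y_2,\dots,\rho y_n)$. For each piece $A$, the condition $\langle y',y'\rangle\le A(y)-\rho/2$ defines a Euclidean ball in the coordinates $y'$, or the empty set. For small $\rho$ these balls cover the box $\|y\|\le1$ if the instance is negative, and they miss a point of it if the instance is positive. So under SETH, deciding whether $M$ balls cover a box in $R^4$ is impossible in time $O(M^{2-\varepsilon})$. Power diagrams decide it in time $O(M^2)$ [Aur87].

We have not determined the Euclidean exponent for $n=3$ or for $n\ge5$. For equal weights in $R^4$ we have only the reduction of Theorem 3, and no bound from SETH.

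The factor $\frac13$ appears to be the limit of our construction. By a classical lemma of Castelnuovo, the squares of $2e-1$ linear forms in general position on $R^e$ are linearly independent. Linearizing many such forms together with their squares thus takes $3e-1$ coordinates, which is the number used in Lemma 5. This does not exclude other reductions. It does raise the question whether Euclidean center hyperplanes can be found in time $M^{cn+O(1)}$ for some $c<\frac12$.
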